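# Arimoto–Blahut, Matching, or NP-Hard: A Dichotomy for Information-Theoretic Forms under a Sign Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The channel capacity, the rate distortion function, and the strong converse exponents of channel coding and lossy source coding are all computed by minimizing an expected cost minus a linear combination of joint entropies. We classify such problems for any fixed number of random variables and any fixed pattern of prescribed marginal and conditional distributions. The finite alphabets, the cost table and the prescribed distributions form the input. We assume one sign condition: the entropy part does not decrease when independent noise is appended to a set of variables that the prescribed distributions leave free. Under this condition there are two possibilities. If the problem splits along the chain rule into layers, each either convex or consisting of one unconstrained conditional mutual information, then it is solvable to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. Unconstrained convex layers also have an explicit Arimoto–Blahut iteration, and mutual information layers reduce to bipartite matching. Every other problem is NP-hard, even when $1/\varepsilon$ is given in unary. For two unconstrained variables we remove the sign condition, except in the range that corresponds to hypercontractive norms.

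## I. Introduction

Since 1972, the algorithm of Arimoto [1] and Blahut [2] has been the standard way to evaluate single-letter formulas. It has been carried over to reliability functions [3] and to many other coding problems. Each extension starts with a search for a surrogate objective function that is easy to minimize [4]. When that search fails, it is usually unknown whether an efficient algorithm has been overlooked or none exists.

Jitsumatsu and Oohama [6] set out to provide algorithms for all exponents of channel coding and lossy source coding. Building on Tridenski et al. [5], they organized the algorithms for the strong converse exponents into parameterized families. Up to a linear cost, their two objective functions are

$$D(q_{Y|X}\|W|q_X)-\lambda I(X;Y)\quad\text{and}\quad D(q_X\|P_X)+\lambda I(X;Y),\qquad 0\le\lambda\le1 .$$

Each is an expected cost minus a linear combination of joint entropies. We call any such function an *information-theoretic form*. Our aim is to decide, for all forms that satisfy a sign condition, whether an efficient algorithm exists. Table I shows some consequences.

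**Table I. Complexity of minimizing some forms. An arbitrary linear cost is added to each.**

| Form | Prescribed | Polynomial time | NP-hard |
|---|---|---|---|
| $D(q_{Y\mid X}\Vert W\mid q_X)-\lambda I(X;Y)$, $\lambda\ge0$ | nothing | $\lambda\le1$ (convex) | $\lambda>1$ |
| $D(q_X\Vert P_X)+\lambda I(X;Y)$, $\lambda\le1$ | nothing | $\lambda\ge0$ (convex) | $\lambda<0$ |
| $-I(X;Y)$ | $q_{Y\mid X}$ | yes (convex) | |
| $-I(X;Y)$ | nothing | yes (matching) | |
| $-I(X;Y)$ | $q_X$ | | yes |
| $-I(X;Z)-\lambda I(X;Y\mid Z)$, $\lambda>0$ | nothing | $\lambda=1$ (matching) | $\lambda\ne1$ |
| $I(XY;U)+\lambda_1H(X\mid U)+\lambda_2H(Y\mid U)$, $\lambda_i\ge0$ | $q_{XY}$ | $\lambda_1+\lambda_2\le1$ (convex) | $\lambda_1+\lambda_2>1$ |

The three rows with $-I(X;Y)$ illustrate the general picture. When the channel is prescribed, we have the convex problem of Arimoto and Blahut. When the source is prescribed, the problem is NP-hard. When nothing is prescribed, the problem is nonconvex, but a maximum weight matching solves it exactly.

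Theorem 1 says that, under the sign condition and assuming P $\ne$ NP, convexity and matching are the only sources of efficient algorithms. The chain rule is the only way to combine them. In every other case, no iteration with polynomial-time steps can have error $\mathrm{poly}(\text{input length})/n^{\eta}$ after $n$ steps, for any $\eta>0$.

The sign condition is stated in Definition 3. It holds whenever one maximizes a nonnegative combination of conditional entropies and conditional mutual informations. It also holds for arbitrary signs if every variable occurs in a prescribed marginal.

Our hardness statements concern arbitrary cost tables, so a problem with a special cost may be easier. Minimax problems, such as the two error exponents left open in [6], are outside our scope.

General sufficient conditions for the convergence of Arimoto–Blahut iterations appear in [7], [8]. Sufficient conditions for concavity of a combination of entropies were developed for Kikuchi free energies [9], [10]. Hardness is known for individual problems, including minimum entropy coupling [11], the information bottleneck and the privacy funnel [12]. The approximability of couplings with a concave cost is studied in [13]. We know of no earlier classification of entropy combinations in arbitrarily many variables. The strategy of reducing to a short list of hard configurations follows the dichotomy theorems for constraint satisfaction that began with Schaefer [14].

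Section II gives the definitions and the main theorem. Section III presents the algorithms, and Section IV proves hardness. Section V treats two variables without the sign condition. The reductions are collected in the appendices.

## II. Definitions of information-theoretic forms

### A. The optimization problem

Let $V=\{1,\dots,k\}$, and let $(X_i)_{i\in V}$ have distribution $q$ on a product $\mathcal X$ of finite alphabets. Logarithms are natural. We write $X_S=(X_i)_{i\in S}$, $H(S)=H(X_S)$, $H(S|T)=H(X_S|X_T)$ and $I(A;B|T)=I(X_A;X_B|X_T)$. Braces are dropped in expressions such as $H(3|12)$. A *pair* means $(S,T)$ with $T\subsetneq S\subseteq V$.

**Definition 1.** A *problem type* $\Pi=(F,\mathcal C)$ consists of a function

$$F(q)=\sum_{\emptyset\ne S\subseteq V}a_SH(S),\qquad a_S\in\mathbb Q,$$

and a set $\mathcal C$ of *prescribed pairs*. An *instance* consists of the alphabets, a full table $d:\mathcal X\to\mathbb Q\cup\{+\infty\}$, and a rational conditional distribution $W_{S,T}$ for each $(S,T)\in\mathcal C$.

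A distribution $q$ is *feasible* if it is supported on $\Omega=\{x:d(x)<\infty\}$ and

$$q(x_S)=q(x_T)\,W_{S,T}(x_{S\setminus T}|x_T)\qquad\text{for all }(S,T)\in\mathcal C .$$

We put

$$\Theta(q)=\mathrm E_q[d(X)]-F(q),\qquad \Theta^*=\min_{q\text{ feasible}}\Theta(q),$$

with $\Theta^*=+\infty$ if no $q$ is feasible.

A pair with $T=\emptyset$ prescribes a source, and a pair with $T\neq\emptyset$ prescribes a channel. The type is fixed, and the instance is the input.

We call $\Pi$ *tractable* if $\Theta^*$ can be computed within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. We call it *hard* if this task is NP-hard under polynomial-time Turing reductions even when $1/\varepsilon$ is written in unary.

Changing each finite cost by at most $\varepsilon$ changes $\Theta^*$ by at most $\varepsilon$. We may therefore use real costs that can be approximated in polynomial time, such as logarithms of rationals.

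### B. Weights and the sign condition

**Definition 2.** The *weight* of $F$ at $K\subseteq V$ is

$$w(K)=\sum_{S:\,S\cap K\ne\emptyset}a_S .$$

If one independent random variable $Z$ is appended to every $X_i$ with $i\in K$, then $F$ increases by $w(K)H(Z)$. The weights are the coefficients of $F$ on the atoms of Yeung's information diagram [15].

**Property 1.**

(a) The weights determine $F$.

(b) The weight of $H(S|T)$ at $K$ is 1 if $K$ avoids $T$ and meets $S$. Otherwise it is 0.

(c) The weight of $I(A;B|T)$ at $K$ is 1 if $K$ avoids $T$ and meets both $A$ and $B$. Otherwise it is 0.

*Proof:* We have $\sum_{S\subseteq R}a_S=w(V)-w(V\setminus R)$, and Möbius inversion gives (a). Part (b) follows from the definition. Part (c) follows from $I(A;B|T)=H(A|T)+H(B|T)-H(A\cup B|T)$. ∎

Identities between forms will be verified below by comparing weights.

**Definition 3.** A nonempty $K\subseteq V$ is *free* if $H(S|T)$ has weight 0 at $K$ for every $(S,T)\in\mathcal C$. The type $\Pi$ satisfies the *sign condition* if $w(K)\ge0$ for every free $K$.

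### C. The main theorem

**Definition 4.** The type $\Pi$ is *layered* if there are a chain $\emptyset=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_\ell=V$ and decompositions $F=\sum_jF_j$ and $\mathcal C=\bigcup_j\mathcal C_j$ in which each $j$ is of one of the following two kinds.

- *Convex layer.* Every $(S,T)\in\mathcal C_j$ satisfies $V_{j-1}\subseteq T\subsetneq S\subseteq V_j$, and
$$F_j=\sum_{V_{j-1}\subseteq T\subsetneq S\subseteq V_j}c_{S,T}H(S|T),\qquad c_{S,T}\ge0\ \text{ unless }(S,T)\in\mathcal C_j .$$
- *Matching layer.* We have $\mathcal C_j=\emptyset$ and $F_j=c\,I(A;B|V_{j-1})$, where $c>0$ and $A,B$ partition $V_j\setminus V_{j-1}$ into two nonempty sets.

Whether a type is layered can be checked by finitely many linear programs.

**Theorem 1.** Let $\Pi$ be a problem type with any number of variables.

(a) If $\Pi$ is layered, then it is tractable.

(b) If $\Pi$ satisfies the sign condition and is not layered, then it is hard.

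## III. Algorithms for layered forms

### A. Convex forms

An *up-set* is a family $\mathcal U$ of nonempty subsets of $V$ that is closed under taking supersets. We put $a(\mathcal U)=\sum_{S\in\mathcal U}a_S$.

For a nonempty up-set $\mathcal U$, let $C_1,\dots,C_m$ be the maximal subsets of $V$ outside $\mathcal U$, and put $K_j=V\setminus C_j$. The sets $K_j$ are nonempty, and

$$S\in\mathcal U\iff S\cap K_j\ne\emptyset\ \text{ for all }j. \tag{1}$$

**Lemma 1.** The following are equivalent.

(i) $F$ is concave in $q$ for all finite alphabets.

(ii) $a(\mathcal U)\ge0$ for every up-set $\mathcal U$.

(iii) $F$ is a nonnegative combination of conditional entropies $H(S|T)$.

The passage from (ii) to concavity is essentially the argument of [9], [10]. The converse uses the secret sharing scheme of Ito, Saito and Nishizeki [16].

*Proof:* Conditional entropy is concave, so (iii) implies (i).

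Assume (i), and take a nonempty up-set $\mathcal U$. Let $Z_1,\dots,Z_m$ be bits and put $X_i=(Z_j)_{j:\,i\in K_j}$. Let $q_0$ and $q_1$ make $Z$ uniform on the strings of even and odd parity, respectively. By (1), $X_S$ determines $Z$ if $S\in\mathcal U$. Otherwise $X_S$ has the same law under $q_0$ and $q_1$. Hence

$$0\le F\Big(\frac{q_0+q_1}2\Big)-\frac{F(q_0)+F(q_1)}2=a(\mathcal U)\log2,$$

which is (ii).

Suppose that (iii) fails. By Farkas' lemma, there is a monotone set function $h$ with $h(\emptyset)=0$ and $\sum_Sa_Sh(S)<0$. This sum equals $\int_0^\infty a(\{S:h(S)>\theta\})\,d\theta$. Each family in the integral is an up-set, so (ii) fails. ∎

### B. An algorithm family for convex forms

Let $\mathcal C=\emptyset$, $\Omega\ne\emptyset$, and $F=\sum c_{S,T}H(S|T)$ with $c_{S,T}\ge0$. For a positive parameter $\tau\ge\sum c_{S,T}$, define the surrogate function

$$J_\tau(q,p)=\Theta(q)+\tau D(q\|p)-\sum c_{S,T}D(q_{S|T}\|p_{S|T}|q_T).$$

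Each conditional divergence lies between $0$ and $D(q\|p)$. Therefore

$$\Theta(q)\le J_\tau(q,p)\le\Theta(q)+\tau D(q\|p). \tag{2}$$

**Algorithm 1.** Start from the uniform distribution $q^{[0]}$ on $\Omega$. For $i=0,1,2,\dots$ and $x\in\Omega$, put

$$q^{[i+1]}(x)=\frac1{N_i}\,q^{[i]}(x)\,e^{-d(x)/\tau}\prod_{(S,T)}q^{[i]}(x_S|x_T)^{-c_{S,T}/\tau},$$

where $N_i$ is the normalizing constant.

**Proposition 1.** For $n\ge1$, we have $\Theta(q^{[n]})-\Theta^*\le(\tau/n)\log|\Omega|$.

*Proof:* We use the usual telescoping argument [1], [5]–[8]. Expanding the definition gives $J_\tau(q,q^{[i]})=\tau D(q\|q^{[i+1]})-\tau\log N_i$. For any $q$ on $\Omega$,

$$\begin{aligned}\Theta(q^{[i+1]})&\overset{\rm(a)}\le J_\tau(q^{[i+1]},q^{[i]})=J_\tau(q,q^{[i]})-\tau D(q\|q^{[i+1]})\\&\overset{\rm(b)}\le\Theta(q)+\tau D(q\|q^{[i]})-\tau D(q\|q^{[i+1]}).\end{aligned}$$

Steps (a) and (b) are the two halves of (2). The choice $q=q^{[i]}$ shows that $\Theta(q^{[i]})$ is nonincreasing. Now take $q$ optimal, sum over $i<n$, and use $D(q\|q^{[0]})\le\log|\Omega|$. ∎

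The two forms of [6] have $F=(1-\lambda)H(Y|X)+\lambda H(Y)$ and $F=(1-\lambda)H(X)+\lambda H(X|Y)$. For these forms and $\tau=1$, Algorithm 1 gives the two joint-distribution updates of Jitsumatsu and Oohama.

### C. Mutual information and matchings

A *matching* is a subset of $\mathcal X_1\times\mathcal X_2$ in which no two elements share a coordinate.

**Lemma 2.** For $k=2$, $c>0$ and $\Omega\neq\emptyset$,

$$\min_q\{\mathrm E_q[d]-c\,I(1;2)\}=-c\log\max_{M\text{ matching}}\sum_{x\in M}e^{-d(x)/c},$$

and the minimum is attained by a distribution supported on a matching.

*Proof:* Put $z(x)=q(x_1|x_2)\,q(x_2|x_1)$ on the support of $q$, and $z(x)=0$ elsewhere. Then

$$I(1;2)-\frac{\mathrm E_q[d]}c=\mathrm E_q\Big[\log\frac{z(X)e^{-d(X)/c}}{q(X)}\Big]\overset{\rm(a)}\le\log\sum_xz(x)e^{-d(x)/c}\overset{\rm(b)}\le\log\max_M\sum_{x\in M}e^{-d(x)/c}.$$

Step (a) is Jensen's inequality. For step (b), every row sum and column sum of $z$ is at most 1. By the Birkhoff–von Neumann theorem, $z$ is then a convex combination of indicators of matchings.

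Equality holds when $q$ is proportional to $e^{-d/c}$ on an optimal matching, since then $I(1;2)=H(12)$. ∎

### D. Proof of Theorem 1(a)

First consider a single matching layer. If $\Omega\ne\emptyset$, subtract $\min d$ from $d$, so that the largest of the numbers $e^{-d(x)/c}$ is 1. Round these numbers to polynomially many bits and compute a maximum weight matching. Lemma 2 gives $\Theta^*$ to the required accuracy.

Next consider a single convex layer. For $(S,T)\in\mathcal C$ and feasible $q$,

$$H(S|T)=\sum_{x_T}q(x_T)\,H\big(W_{S,T}(\cdot|x_T)\big), \tag{3}$$

which is linear in $q$. Hence $\Theta$ is convex on the feasible set, which is a rational polytope. Linear programming decides whether this polytope is empty, and otherwise finds its affine hull and a relative interior point.

Over that affine hull, a suitably truncated epigraph of $\Theta$ is a convex body. It contains a known ball of radius $2^{-\mathrm{poly}}$, lies in a ball of radius $2^{\mathrm{poly}}$, and has a polynomial-time weak membership test. The ellipsoid method minimizes a linear function over such a body within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ [17, Section 4.3].

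For $\ell>1$, we eliminate the last layer. For each value $y$ of $X_{V_{\ell-1}}$, let $d'(y)$ be the optimal value of the single-layer instance obtained by fixing $y$ in $d$, $F_\ell$ and the distributions prescribed by $\mathcal C_\ell$.

The term $F_\ell(q)$ is the average over $y$ of the corresponding form at $q(\cdot|y)$. The constraints in $\mathcal C_\ell$ apply separately to each $y$ with $q(y)>0$. All other terms of $F$ and all other constraints involve only the law of $X_{V_{\ell-1}}$. Thus $\Theta^*$ is the optimal value of the first $\ell-1$ layers with cost $d'$.

Repeating this step requires at most $k|\mathcal X|$ single-layer computations. Infinite values are detected exactly, and the errors add over at most $k$ layers. ∎

## IV. Hardness of the remaining forms

### A. Minors and normalization

**Definition 5.** Let $K_1,\dots,K_m$ be nonempty subsets of $V$, possibly overlapping, and put $\varphi(S)=\{j:S\cap K_j\ne\emptyset\}$. The *minor* $\Pi[K_1,\dots,K_m]$ is the $m$-variable type with

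$$F'=\sum_Sa_SH(\varphi(S)),\qquad\mathcal C'=\{(\varphi(S),\varphi(T)):(S,T)\in\mathcal C,\ \varphi(S)\ne\varphi(T)\}.$$

The weight of $F'$ at $J$ is $w(\bigcup_{j\in J}K_j)$.

**Lemma 3.** If a minor of $\Pi$ is hard, then $\Pi$ is hard.

*Proof:* Take an instance of the minor, with variables $Z_1,\dots,Z_m$, and put $X_i=(Z_j)_{j:\,i\in K_j}$. The map $z\mapsto x$ is injective. Transfer the cost to its image, and use cost $+\infty$ elsewhere. On the image, $x_S$ and $z_{\varphi(S)}$ determine each other, so the two objective functions agree.

Transfer the prescribed distributions in the same way. Use point masses when $\varphi(S)=\varphi(T)$, and arbitrary distributions for values $x_T$ that do not occur in the image. Then the feasible sets correspond. The new instance has polynomial size because $k$ is fixed. ∎

We call a type *normalized* if all its weights are nonnegative and

$$F=F_0+LG,\qquad G=\sum_{(S,T)\in\mathcal C}n_{S,T}H(S|T),$$

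where the $n_{S,T}$ are positive integers and $L$ exceeds the sum of the absolute values of the coefficients of $F_0$. Minors of normalized types are normalized.

Suppose that $\Pi$ satisfies the sign condition. Adding $L\sum_{\mathcal C}H(S|T)$ to $F$, for a large integer $L$, makes it normalized. By (3), this only changes the cost table. It also does not affect whether the type is layered, because the coefficients of prescribed pairs are unrestricted in Definition 4. It therefore suffices to prove Theorem 1(b) for normalized types.

**Property 2.** Let $\Pi$ be normalized, and let $g$ denote the weights of $G$.

(a) If $w(K)=w(K')$, then $g(K)=g(K')$. In particular, $w(K)=0$ implies $g(K)=0$.

(b) If $w(\{i\})=0$, then no prescribed pair has $i\in S\setminus T$.

(c) If $a_V<0$, then no prescribed pair has $S=V$.

*Proof:* The function $g$ is integer valued, and two weights of $F_0$ differ by less than $L$. This gives (a), and (b) follows by Property 1(b). A prescribed pair with $S=V$ contributes at least $L$ to $a_V$, and no pair contributes negatively. This gives (c). ∎

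### B. Four hard forms

We abbreviate $w(\{1,3\})$ to $w_{13}$, and similarly for other sets. We also put $\hat\jmath=V\setminus\{j\}$.

**Lemma 4.** A normalized type is hard in each of the following cases.

- **(H1)** $k=2$ and $w_{12}>w_1+w_2>0$.
- **(H2)** $k=3$, $w_1=w_2=0<w_{12}$, and $w_{13}>w_{123}$.
- **(H3)** $k=3$ and, for some $c,s>0$ and $t\ge0$,
$$F=c\,I(1;23)+sH(3|12)\quad\text{or}\quad F=c\,I(1;2|3)+sH(3|12)+tH(3).$$
- **(H4)** $k\ge3$ and
$$F=\sum_{(S,T)\in\mathcal P}c_{S,T}H(S|T)-c\sum_{j\in V}H(j|\hat\jmath),$$
where $c$ and all $c_{S,T}$ are positive and no pair in $\mathcal P$ has $S=V$. Moreover, all the sets $\hat\jmath$ lie in one component of the graph on subsets of $V$ whose edges are the pairs in $\mathcal P$.

Appendices A–D contain the proof. We now show that every normalized type that is not layered has one of these forms as a minor.

Call two nonempty sets $P,Q\subseteq V$ *critical* if

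$$w(P)=w(Q)=0<w(P\cup Q).$$

The entropy part of $\Pi[P,Q]$ is then a positive multiple of $I(1;2)$.

### C. Types without critical sets

**Lemma 5.** Let $\Pi$ be normalized and not hard. If it has no critical sets, then it is a single convex layer.

*Proof:* By Lemma 1, it suffices to exclude up-sets with $a(\mathcal U)<0$. Suppose that $\mathcal U$ is maximal among such up-sets. Take $C_j$ and $K_j$ as in (1), and consider the minor $\Pi[K_1,\dots,K_m]$. Denote its ground set by $V'$ and its coefficients by $a'$. By (1), $a'_{V'}=a(\mathcal U)<0$.

If $m=1$, this says $w(K_1)<0$, which is impossible. If $m=2$, it says $w(K_1\cup K_2)>w(K_1)+w(K_2)$. Then either $K_1,K_2$ are critical or (H1) applies, and both are excluded. Hence $m\ge3$.

Let $\mathcal V\ne\{V'\}$ be a nonempty up-set on $V'$. It contains some $\hat\jmath=V'\setminus\{j\}$, and $\hat\jmath=\varphi(C_j)$ by maximality of $C_j$. Thus $\varphi^{-1}(\mathcal V)$ is an up-set strictly containing $\mathcal U$. It follows that $a'(\mathcal V)=a(\varphi^{-1}(\mathcal V))\ge0$.

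Put $c=-a'_{V'}/m$ and $\bar F=F'+c\sum_jH(j|\hat\jmath)$. The coefficients of $\bar F$ satisfy $\bar a_{V'}=0$ and

$$\bar a(\mathcal V)\ge c\,|\{j:\hat\jmath\notin\mathcal V\}|\qquad\text{for every nonempty up-set }\mathcal V\ne\{V'\}. \tag{4}$$

By Lemma 1, $\bar F=\sum c_{S,T}H(S|T)$ with $c_{S,T}\ge0$. Since $\bar a_{V'}=0$, all $c_{V',T}$ vanish.

It remains to arrange the connectivity in (H4). Allow two kinds of moves between subsets: upward from $T$ to any $S\supsetneq T$, and downward from $S$ to $T$ when $c_{S,T}>0$. Let $\mathcal V$ be the family reachable from $\hat\jmath$.

If $\emptyset\in\mathcal V$, then every set is reachable. Otherwise $\mathcal V$ is an up-set with

$$\bar a(\mathcal V)=\sum_{S\in\mathcal V,\ T\notin\mathcal V}c_{S,T}=0,$$

and (4) shows that it contains all of $\hat1,\dots,\hat m$. In either case these $m$ sets are reachable from one another, so some closed walk visits them all. This walk avoids $V'$, because no move leaves $V'$.

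Along a closed walk, the sum of $H(S|T)$ over upward moves minus the sum over downward moves is identically zero. Add a small positive multiple of this difference to the representation of $\bar F$. Every pair on the walk now has a positive coefficient. The minor therefore satisfies (H4), and $\Pi$ is hard by Lemma 3. This is a contradiction. ∎

### D. Types with critical sets

**Lemma 6.** Let $\Pi$ be normalized and not hard. Let $P,Q$ be critical, and put $c=w(P\cup Q)$. For a nonempty $K\subseteq V$, put

$$s=w(K),\quad u=w(P\cup K),\quad v=w(Q\cup K),\quad t=w(P\cup Q\cup K).$$

Then one of the following holds:

1. $s=u=v=t$;
2. $(u,v,t)=(0,0,c)$;
3. $(s,u,v,t)=(0,0,c,c)$;
4. $(s,u,v,t)=(0,c,0,c)$.

*Proof:* By Lemma 3, no minor of $\Pi$ is hard. If $u>t$, then $\Pi[P,Q,K]$ satisfies (H2). If $0<u<t$, then $\Pi[P\cup K,Q]$ satisfies (H1). Consequently,

$$w(P\cup K)\in\{0,\ w(P\cup Q\cup K)\} \tag{5}$$

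for *all* critical $P,Q$ and all nonempty $K$. By symmetry, both $u$ and $v$ lie in $\{0,t\}$.

First suppose that $u=v=t$. We exclude the three ways in which $s$ could differ from $t$.

- If $s>t$, then $\Pi[P,Q,K]$ has the form $c\,I(1;2|3)+(s-t)H(3|12)+tH(3)$, which is (H3).
- If $0<s<t$, then $\Pi[K,P]$ satisfies (H1).
- If $s=0<t$, then $P,K$ are critical. Applying (5) to $P,K$ with third set $Q$ gives $t=c$. The weights of $\Pi[P,Q,K]$ are then $0$ on singletons and $c$ on larger sets. Its form is
$$\frac c3\sum_jH(\hat\jmath)-\frac{2c}3\sum_jH(j|\hat\jmath),$$
which satisfies (H4) with the edges $(\hat\jmath,\emptyset)$.

Thus case 1 holds.

Otherwise, $t>0$ and at least one of $u,v$ is zero. By symmetry, assume $v=0$. Then $P$ and $Q\cup K$ are critical, and (5) with third set $Q$ gives $t=c$.

If $u=0$, we are in case 2. If $u=c$, then $\Pi[P,Q,K]$ has the form $c\,I(1;23)+sH(3|12)$. Now (H3) forces $s=0$, which is case 4. The symmetric argument gives case 3. ∎

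### E. Proof of Theorem 1(b)

We show by induction on $k$ that a normalized type that is not hard is layered. If there are no critical sets, as is always so for $k=1$, this is Lemma 5.

Otherwise, choose critical sets $P,Q$ with $|P|+|Q|$ as large as possible. Put $c=w(P\cup Q)$ and

$$O=V\setminus(P\cup Q),\qquad A=P\setminus Q,\qquad B=Q\setminus P,\qquad N=P\cap Q .$$

The sets $A$ and $B$ are nonempty because $c>0=w(P)=w(Q)$.

*Step 1: the form splits.* In cases 2 and 3 of Lemma 6, the sets $P\cup K,Q$ are critical, so maximality gives $K\subseteq P$. Likewise, cases 2 and 4 give $K\subseteq Q$.

If $K$ lies in neither $P$ nor $Q$, only case 1 remains. If $K$ lies in exactly one of them, then $t=c$ and one of $u,v$ is zero, so only case 3 or 4 remains. Therefore

$$w(K)=\begin{cases}w(K\cup P\cup Q)&\text{if $K$ is contained in neither $P$ nor $Q$},\\0&\text{if $K$ is contained in exactly one of them.}\end{cases} \tag{6}$$

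Let $\Pi_O$ and $\Pi_N$ be the minors given by the singletons of $O$ and of $N$, with entropy parts $F_O$ and $F_N$. Omit a part if its ground set is empty. We claim that

$$F=F_O(X_O)+c\,I(A;B|O)+F_N(X_N|X_{V\setminus N}), \tag{7}$$

where the last term is $F_N$ with every entropy conditioned on $X_{V\setminus N}$.

We compare weights at $K$, using (6).

- If $K$ meets $O$, both sides have weight $w(K\cup P\cup Q)=w(K\cap O)$.
- If $K$ avoids $O$ and meets both $A$ and $B$, both have weight $c$.
- If $K$ avoids $O$ and meets exactly one of $A,B$, both have weight $0$.
- If $K\subseteq N$, both have weight $w(K)$.

This proves (7).

*Step 2: the constraints split.* We show that every $(S,T)\in\mathcal C$ satisfies

$$S\subseteq O\quad\text{or}\quad V\setminus N\subseteq T. \tag{8}$$

By (6) and Property 2(a), $g$ vanishes at $\{e\}$ and at $\{e,i\}$ for all $e\in A\cup B$ and $i\in N$. Hence $S\setminus T$ avoids $A\cup B$. Moreover, if $S\setminus T$ meets $N$, then $A\cup B\subseteq T$. Call such a pair *inner*. Every other prescribed pair has $S\setminus T\subseteq O$, and we call it *outer*.

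Let $K$ meet $O$, and put $K^+=K\cup P\cup Q$. For each prescribed pair, the weight of $H(S|T)$ at $K^+$ is at most its weight at $K$. For an inner pair, the former weight is zero. For an outer pair, $K^+$ and $K$ have the same intersection with $S\setminus T$.

By (6) and Property 2(a), $g(K^+)=g(K)$. Since all $n_{S,T}$ are positive, the two weights must be equal for every prescribed pair.

For an inner pair, take $K=\{i,j\}$ with $i\in(S\setminus T)\cap N$ and any $j\in O$. The weight at $K$ must be zero, so $j\in T$. Thus $V\setminus N\subseteq T$.

For an outer pair, take $K=\{j\}$ with $j\in S\setminus T$. The weight at $K^+$ must be one, so $T$ avoids $P\cup Q$. Thus $S\subseteq O$, and (8) is proved.

*Step 3: induction.* By (8), the prescribed pairs of $\Pi_O$ are the outer pairs. Those of $\Pi_N$ are the inner pairs with $V\setminus N$ deleted.

Both minors are normalized, have fewer variables, and are not hard. They are therefore layered. List the layers of $\Pi_O$, then the matching layer $c\,I(A;B|O)$, and then the layers of $\Pi_N$ conditioned on $X_{V\setminus N}$. By (7) and (8), this shows that $\Pi$ is layered. ∎

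### F. Consequences

**Corollary 1.** Suppose that the constraints prescribe marginals on a family of sets whose union is $V$, and let $F$ be arbitrary. The type is tractable if $a(\mathcal U)\ge0$ for every up-set $\mathcal U$ containing none of these sets. Otherwise it is hard.

*Proof:* There are no free sets, so the sign condition holds. In a layered type, every prescribed marginal belongs to the first layer, so that layer is all of $V$. Thus the type is layered exactly when $F+L\sum_{(S,\emptyset)\in\mathcal C}H(S)$ satisfies Lemma 1(iii) for large $L$. By Lemma 1(ii), this is the stated condition. ∎

We can now verify Table I. In the first two rows, the weights at $\{X\},\{Y\},\{X,Y\}$ are $(0,1,\lambda)$ and $(1,0,1-\lambda)$. Section III-B and (H1) settle these rows. The third row is one convex layer, the fourth is Lemma 2, and the fifth satisfies (H1) after normalization.

In the sixth row, $\{X\}$ and $\{Z\}$ are critical, and (5) with $K=\{Y\}$ fails unless $\lambda=1$. For $\lambda=1$, we have $F=I(X;YZ)$.

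In the last row, the only free set is $\{U\}$, and its weight is zero. Here

$$F=-H(XY)+(1-\lambda_1-\lambda_2)H(XY|U)+\lambda_1H(Y|XU)+\lambda_2H(X|YU).$$

This is a convex layer if $\lambda_1+\lambda_2\le1$. Otherwise, the up-set $\{XU,YU,XYU\}$ has a negative coefficient sum, whatever multiple of $H(XY)$ is added. A matching layer is impossible because $X$ and $Y$ lie in the first layer. The type is therefore not layered.

## V. Two variables without the sign condition

For $k=2$, every entropy part can be written as

$$F=\alpha H(1|2)+\beta H(2|1)+\gamma I(1;2),$$

where $(\alpha,\beta,\gamma)=(w_1,w_2,w_{12})$. By symmetry we assume $\alpha\ge\beta$.

**Theorem 2.** Let $k=2$, $\mathcal C=\emptyset$ and $\alpha\ge\beta$, and exclude the range $\beta>0>\gamma$. The type is tractable in the following cases and hard in all others:

1. $\beta\le0$ and $\gamma\le0$;
2. $\alpha\le0<\gamma$;
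3. $\alpha=\gamma$;
4. $\beta\ge0$ and $0\le\gamma\le\alpha+\beta$.

*Proof:* The one-variable problem with $F=\theta H(1)$ has value $-\theta\log\sum_xe^{-d(x)/\theta}$ for $\theta>0$, and $\min d$ for $\theta\le0$.

In case 1, $F\le\alpha H(1|2)$, with equality when $X_2$ is constant. It suffices to solve a one-variable problem for each $x_2$ and take the best.

In case 2, $F\le\gamma I(1;2)$, with equality on matchings, so Lemma 2 applies. In case 3, $F=\alpha H(1)+\beta H(2|1)$, and we eliminate $X_2$ as in Section III-D. Case 4 is convex by Lemma 1.

In the remaining cases, $\alpha$ and $\gamma$ are positive and distinct. If $\alpha<\gamma$, then $\alpha+\beta<\gamma$, and the proof of (H1) in Appendix B applies without change.

If $\alpha>\gamma$, then $\beta<0$ and

$$F=\gamma H(1)+(\alpha-\gamma)H(1|2)-|\beta|H(2|1).$$

We reduce from Exact Cover by 3-Sets [18]. Let $x_1$ range over the $n$ elements and $x_2$ over the sets. Put $d=\gamma\log n+(\alpha-\gamma)\log3$ when $x_1\in x_2$, and $d=+\infty$ otherwise. Then $\Theta$ has the form (10) of Appendix A, with uniform reference distributions. An exact cover gives $\Theta=0$.

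Conversely, if $\Theta$ is below a suitable inverse polynomial, the rounding in Appendix A assigns each element $x$ to one set $f(x)$, with mass close to $1/n$. The other two elements of $f(x)$ then also have mass close to $1/n$ on $f(x)$, so they are assigned to it too. The assigned sets form an exact cover. ∎

In the excluded range, the problem is the entropic form of computing the $p\to q$ norm of a nonnegative matrix with $p<q$; see [22] for that problem. We do not settle its complexity.

For more variables, removing the sign condition raises another difficulty. If $F\le0$ is a valid information inequality and $\mathcal C=\emptyset$, then a point mass is optimal and the type is tractable. For $k\ge4$, the cone of these inequalities is not polyhedral [21].

## Appendix A. The common part of the reductions

Let $n$ be the size of an instance of an NP-complete problem. In each reduction we choose a set $\Omega$ such that, for distributions supported on $\Omega$,

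$$F=\sum_{(S,T)\in\mathcal P}c_{S,T}H(S|T)-\sum_{(S,T)\in\mathcal D}c'_{S,T}H(S|T). \tag{9}$$

The coefficients are fixed positive numbers, and terms with coefficient zero are omitted.

We also choose a reference distribution $r$ on $\Omega$, with $r(x_S)>0$ for all $x\in\Omega$ and $(S,T)\in\mathcal P$. Put $d(x)=-\sum_{\mathcal P}c_{S,T}\log r(x_S|x_T)$ on $\Omega$ and $d=+\infty$ elsewhere. Prescribe the conditional distributions of $r$ on $\mathcal C$, completing them arbitrarily where they are undefined. Then

$$\Theta(q)=\sum_{\mathcal P}c_{S,T}D(q_{S|T}\|r_{S|T}|q_T)+\sum_{\mathcal D}c'_{S,T}H(S|T)\ge0. \tag{10}$$

A *witness* is a distribution on $\Omega$ that has the conditionals of $r$ on $\mathcal P\cup\mathcal C$, and under which $X_T$ determines $X_S$ for each $(S,T)\in\mathcal D$. If a witness exists, then $\Theta^*=0$.

Conversely, suppose that $\Theta(q)\le\delta\le1$. For each $(S,T)\in\mathcal D$ and each $x_T$, retain one most likely value of $x_S$ and delete the points with other values. The mass deleted for this pair is

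$$\sum_{x_T}q(x_T)\Big(1-\max_{x_S}q(x_S|x_T)\Big)\le-\sum_{x_T}q(x_T)\log\max_{x_S}q(x_S|x_T)\le H(S|T)=O(\delta).$$

Let $\tilde q$ be what remains of $q$. We write $\approx$ for equality up to $\mathrm{poly}(n)\sqrt\delta$. Pinsker's inequality and the bound above give:

- **(R1)** The total mass of $\tilde q$ is $\approx1$, and $\tilde q(x_S)\approx\tilde q(x_T)\,r(x_S|x_T)$ for $(S,T)\in\mathcal P$.
- **(R2)** On the support of $\tilde q$, $x_T$ determines $x_S$ for $(S,T)\in\mathcal D$.

In each case below, a solution of the NP-complete instance yields a witness. Conversely, (R1) and (R2) yield a solution once $\delta$ is a sufficiently small inverse polynomial. Computing $\Theta^*$ within $\delta/3$ therefore decides the instance.

## Appendix B. Proof of Lemma 4, cases (H1) and (H2)

We use 3-Partition, which is NP-complete with the numbers written in unary [18]. There are $3b$ items with integer sizes $p_i\in(B/4,B/2)$ and total size $bB$. The question is whether they can be assigned to $b$ bins, each with load $B$. Put $\pi(i)=p_i/(bB)$.

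Kovačević et al. [11] used partition problems to prove hardness when both marginals are prescribed. Here the divergences in (10) enforce the marginals.

*Case (H1).* By symmetry, assume $w_1>0$. Comparing weights gives

$$F=w_1H(1)+(w_{12}-w_1)H(2)-(w_{12}-w_1-w_2)H(2|1),$$

which has the form (9). Let $x_1$ be an item and $x_2$ a bin. Allow all combinations, and put $r(i,y)=\pi(i)/b$.

By Property 2(c), only single-variable marginals can be prescribed. A valid assignment $f$ therefore gives the witness $q(i,f(i))=\pi(i)$.

Conversely, (R1) gives each item positive mass, and (R2) assigns it to one bin $f(i)$. By (R1), $\sum_{i:f(i)=y}\pi(i)\approx1/b$ for each bin $y$. Both sides are multiples of $1/(bB)$, so they are equal when $\delta$ is small enough.

*Case (H2).* Put $(c,s,u,v,t)=(w_{12},w_3,w_{13},w_{23},w_{123})$. Comparing weights gives

$$F=c\,I(1;2|3)+(s-u-v+t)H(3|12)+(u-t)H(3|2)+(v-t)H(3|1)+tH(3).$$

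Let $\mathcal X_1$ be the disjoint union of the items and the bins. Let $\Omega$ consist of the points $(i,i,0)$ and $(y,i,1)$, for all items $i$ and bins $y$. Put

$$r(i,i,0)=\frac{\pi(i)}2,\qquad r(y,i,1)=\frac{\pi(i)}{2b}.$$

On $\Omega$, the value $x_1$ determines $x_3$. Hence

$$F=cH(1|3)+(u-t)H(3|2)+tH(3)-cH(1|23),$$

which has the form (9).

For a valid assignment $f$, put $q(i,i,0)=q(f(i),i,1)=\pi(i)/2$. This distribution has the same marginals as $r$ on $\{1,3\}$ and $\{2,3\}$, and the same conditional of $X_3$ given $(X_1,X_2)$. By Property 2(b), every prescribed pair has $S\setminus T=\{3\}$. Thus $q$ is a witness.

Conversely, (R1) for $H(3|2)$ shows that each item has approximately equal mass in the slices $x_3=0$ and $x_3=1$. Each slice therefore has mass $\approx1/2$. Now (R1) for $H(1|3)$ gives $\tilde q(i,i,0)\approx\pi(i)/2$, and gives each bin mass $\approx1/(2b)$.

In the slice $x_3=1$, item $i$ thus has mass $\approx\pi(i)/2$, and by (R2) it determines its bin. The argument of case (H1) yields a valid assignment. ∎

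## Appendix C. Proof of Lemma 4, case (H3)

Deciding whether a cubic graph has a proper edge coloring with three colors is NP-complete [19]. By treating components separately, we may assume that the graph is connected. Let $E$ be its edge set.

Let $\Omega$ consist of all triples $(e,\kappa,v)$ in which $e$ is an edge, $\kappa$ a color, and $v$ an endpoint of $e$. Let $r$ be uniform on $\Omega$. The two forms are

$$cH(1)+sH(3|12)-cH(1|23)\quad\text{and}\quad cH(1|3)+sH(3|12)+tH(3)-cH(1|23),$$

and both have the form (9).

For a proper coloring $\kappa(\cdot)$, let $q$ be uniform on the triples $(e,\kappa(e),v)$. Each vertex sees every color once. Hence $q$ has the marginals of $r$ on $\{1,3\}$ and $\{2,3\}$, and the color and vertex determine the edge. Given the edge and color, the endpoint is uniform. By Property 2(b), $q$ is a witness.

Conversely, (R1) gives

$$\tilde q(e,\kappa,v)\approx\tilde q(e,\kappa)/2 \tag{11}$$

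for both endpoints $v$ of $e$. We claim that $\tilde q(e)\approx1/|E|$ for every edge.

For the first form, this is (R1) for $H(1)$. For the second, (11) and (R1) for $H(1|3)$ give $\tilde q(e)/2\approx\tilde q(e,v)\approx\tilde q(v)/3$. Adjacent edges therefore have approximately equal mass, and connectivity proves the claim.

Give each edge a color $\kappa(e)$ that maximizes $\tilde q(e,\kappa)$. By the claim and (11), $\tilde q(e,\kappa(e),v)>0$ at both endpoints when $\delta$ is small enough. By (R2), two edges at one vertex cannot receive the same color. ∎

## Appendix D. Proof of Lemma 4, case (H4)

A *line* of $\Omega\subseteq\mathcal X$ is a nonempty subset obtained by fixing all coordinates but one. A *transversal* is a subset of $\Omega$ that meets each line exactly once.

We first show that deciding whether a transversal exists is NP-hard for each fixed $k\ge3$. Completing a partial Latin square is NP-complete [20]. Given such a square over $\mathbb Z_n$, let $\Omega_3$ consist of the triples (row, column, symbol) for which the cell is empty and the symbol occurs in neither the row nor the column.

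Reject if some empty cell, missing row–symbol pair, or missing column–symbol pair belongs to no such triple. Otherwise, the completions are exactly the transversals of $\Omega_3$. Put

$$\Omega_k=\{x\in\mathbb Z_n^k:(x_1,x_2,x_3+\dots+x_k)\in\Omega_3\}.$$

The map in this definition sends each line of $\Omega_k$ bijectively to a line of $\Omega_3$. Hence the preimage of a transversal is a transversal. Conversely, the slice $x_4=\dots=x_k=0$ of a transversal of $\Omega_k$ is a transversal of $\Omega_3$.

Call two points adjacent if they share a line. A transversal exists exactly when one exists in each connected component, so let $\Omega$ be one component.

Use linear programming to find a nonnegative function on $\Omega$ whose sum over every line is 1. Reject if there is none. Its total $\Lambda$ equals the number of lines in each direction. Dividing by $\Lambda$ gives a distribution $r$ under which every line has mass $1/\Lambda$. In particular, $r(x_S)\ge1/\Lambda$ for all $x\in\Omega$ and $S\ne V$.

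The form in (H4) is already of the form (9), and $a_V=-ck<0$. By Property 2(c), all pairs in $\mathcal P\cup\mathcal C$ involve only proper subsets of $V$. The uniform distribution on a transversal has the same marginals as $r$ on these subsets. It also has $H(j|\hat\jmath)=0$ for all $j$, so it is a witness.

Conversely, for $x\in\Omega$ and $S\ne V$, put $\rho_S(x)=\tilde q(x_S)/r(x_S)$. Dividing (R1) by $r(x_S)$ gives $\rho_S(x)\approx\rho_T(x)$ for $(S,T)\in\mathcal P$. The connectivity assumption in (H4) then gives

$$\rho_{\hat1}(x)\approx\dots\approx\rho_{\hat k}(x).$$

Thus all lines through a point have approximately the same $\tilde q$-mass.

Since $\Omega$ is connected and has polynomial size, all its lines have approximately the same mass. Summing over one direction shows that this mass is $\approx1/\Lambda$, so it is positive when $\delta$ is small enough. By (R2), the support of $\tilde q$ meets each line at most once. It is therefore a transversal. ∎
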